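# The Price of a Deterministic Link for the Structured Abstain Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Finocchiaro, Frongillo and Nueve proved that the Lovász hinge is consistent for the structured abstain problem on $k$ binary outputs, using deterministic links that ignore the submodular function $f$. We determine how quickly target regret can be made to fall with surrogate regret $\delta$. Every deterministic link that ignores $f$ can incur constant regret at $\delta=1/k$. We construct a deterministic link that uses $f$ and has regret $O(\sqrt\delta)$ for all $k$. Our main result is that no convex surrogate, in any dimension, has a better $k$-independent rate, even when $f$ is the average of the 0-1 and Hamming set functions. More generally, if the link may randomize among $N$ reports, the optimal $k$-independent rate over all convex surrogates is $\Theta(\delta+\sqrt{\delta/N})$, and the Lovász hinge attains it.

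## 1 Introduction

The Lovász hinge (Yu and Blaschko, 2018) is a convex surrogate for tasks in which $k$ binary predictions are scored jointly by a submodular function $f$. It is widely used in image segmentation (Berman et al., 2018). Finocchiaro, Frongillo and Nueve (2022) identified the task that it solves, the *structured abstain problem*, where one may decline to predict any subset of the outputs. They also gave links that are calibrated for every $f$ at once. Their later paper (2025) extends this to a family of links and to label-dependent losses such as Jaccard loss.

Consistency describes only the limit in which the surrogate regret $\delta$ vanishes. Quantitatively, consistent polyhedral surrogates bound the target regret by $C\delta$ (Frongillo and Waggoner, 2021), as do certain smooth ones (Cao et al., 2025). In both results $C$ depends on the problem. This matters here, since $k$ may count the pixels of an image, while the original links rely on gaps of order $1/k$ between scores.

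The constant disappears if one predicts at random, by threshold rounding (Lovász, 1983). Randomized decoding is also used for other structured losses (Sakaue et al., 2024). We ask what is lost by insisting on a single answer, and whether a better link or a better surrogate can recover it. Existing square-root lower bounds do not settle this. They concern smooth, locally strongly convex surrogates (Frongillo and Waggoner, 2021), proper losses (Bao and Takatsu, 2024), or particular families (Osokin et al., 2017; Nowak-Vila et al., 2019).

We first show that deterministic links that ignore $f$ have optimal constant exactly $k+\frac12$ and admit no vanishing $k$-independent bound (§3). We then construct a deterministic link that consults $f$ and has regret at most $4\delta+\sqrt{8\delta}$, including for Jaccard loss (§4). Our main result is a matching lower bound for *all* convex surrogates on the same scale, with no assumption on dimension, smoothness or tractability (§5). It holds once $k\ge 68/\delta$, and it extends to the tight rate $\Theta(\delta+\sqrt{\delta/N})$ for links that randomize among $N$ reports. For this problem, then, determinism of the link forces a square root even on polyhedral surrogates.

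## 2 Background

### 2.1 Notation

Labels lie in $\mathcal Y=\{-1,1\}^k$ and target reports in $\mathcal V=\{-1,0,1\}^k$, where $0$ means abstaining. We write $\odot$ for the coordinatewise product, $\mathbf 1$ for the all-ones vector, and $\mathbb I[\cdot]$ for an indicator. Expressions such as $\{u\le c\}$ stand for $\{i\in[k]:u_i\le c\}$. The function $\operatorname{sign}^*$ is the coordinatewise sign, with zeros sent to $1$.

For a loss $L$ and a distribution $p\in\Delta_{\mathcal Y}$, the expected loss, Bayes risk and regret are
$$L(u;p)=\mathbb E_{Y\sim p}L(u,Y),\qquad \underline L(p)=\inf_u L(u;p),\qquad R_L(u;p)=L(u;p)-\underline L(p).$$
The loss and regret of a distribution over reports are defined by averaging. See §A for a table of notation and §B for omitted proofs.

### 2.2 The Lovász hinge and the structured abstain problem

Let $\mathcal F_k$ be the set of increasing submodular functions $f:2^{[k]}\to\mathbb R$ with $f(\varnothing)=0$. To fix the scale, we also require $f([k])=1$. The Lovász extension of $f$ at $x\in\mathbb R^k_+$ is $F(x)=\int_0^\infty f(\{x>t\})\,dt$. The Lovász hinge and the structured abstain loss are
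$$L^f(u,y)=F\big((\mathbf 1-u\odot y)_+\big),\qquad \ell^f_{\rm abs}(v,y)=f(\{v\odot y<0\})+f(\{v\odot y\le0\}).$$
We write $\ell$ for $\ell^f_{\rm abs}$ when $f$ is clear. The same definitions apply if each label $y$ has its own function $f_y\in\mathcal F_k$. The main example is Jaccard loss, $J_y(S)=|S|/|S\cup\{y=1\}|$, with $0/0=0$.

For $u\in\mathbb R^k$ and $\tau\in[0,1]$, the *threshold report* $v^\tau\in\mathcal V$ has $v_i^\tau=\operatorname{sign}(u_i)$ if $|u_i|\ge\tau$, and $v^\tau_i=0$ otherwise. The following lemma restates the embedding theorem of Finocchiaro et al. (2022) in terms of threshold rounding.

**Lemma 1.** *The losses $L^f$ and $\ell$ agree on $\mathcal V$ and have the same Bayes risk. For all $u$ and $p$,*
$$\int_0^1R_\ell(v^\tau;p)\,d\tau\le R_{L^f}(u;p).$$
*The same holds for label-dependent $f_y$.*

### 2.3 Links and regret transfer

**Definition 2.** An *$N$-link* $\psi$ assigns to each surrogate report a distribution on $\mathcal V$ with at most $N$ support points. It is *deterministic* if $N=1$. The *regret transfer* of a surrogate $L$ with link $\psi$ is
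$$\zeta_{L,\psi}(\delta)=\sup\{R_\ell(\psi(u);p):\ u,\ p \text{ with } R_L(u;p)\le\delta\}.$$

By Lemma 1, a uniformly random threshold is a $(k+1)$-link for $L^f$ with $\zeta(\delta)\le\delta$. Concave upper bounds on $\zeta$ carry over to problems with features, by Jensen's inequality. Lower bounds hold already with a single feature value.

Multiplying a surrogate by a large constant improves $\zeta$ for free, so comparisons between surrogates need a normalization. We use a weak one.

**Definition 3.** A *convex surrogate* is a function $L:U\times\mathcal Y\to\mathbb R_+$ that is convex in its first argument, where $U$ is a convex subset of any real vector space. It has *unit scale* if $\underline L(p)\le1$ for all $p$.

Every convex surrogate with values in $[0,1]$ has unit scale. So does the Lovász hinge, since $L^f(0,y)=1$. For a surrogate whose Bayes risk is at most $B$, our results apply to $L/B$.

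We use the following form of the minimax theorem. It follows by applying Sion's theorem to the inner product between $K$ and the convex set $\{z\in\mathbb R^{\mathcal Y}:z\ge\Phi(u,\cdot)\text{ for some }u\}$.

**Theorem 4** (Sion, 1958)**.** *Let $\Phi:U\times\mathcal Y\to\mathbb R$ be convex in its first argument and bounded below. Let $K\subseteq\Delta_{\mathcal Y}$ be nonempty, compact and convex. Then $\inf_u\max_{p\in K}\Phi(u;p)=\max_{p\in K}\inf_u\Phi(u;p)$.*

### 2.4 Running examples

For the Hamming function $f(S)=|S|/k$, both regrets split over coordinates. In each coordinate, $v^{1/2}$ agrees with $v^\tau$ for at least half of the thresholds. The link $u\mapsto v^{1/2}$ therefore has $\zeta(\delta)\le2\delta$.

For the 0-1 function $f(S)=\mathbb I[S\ne\varnothing]$, every report with a zero coordinate has loss at least that of the report $0$. Following Ramaswamy et al. (2018), output $\operatorname{sign}(u)$ if $\min_i|u_i|\ge\frac12$, and $0$ otherwise. At least half of the thresholds do no better, so again $\zeta(\delta)\le2\delta$.

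Our hard instance is the average of these two easy ones,
$$f^\star(S)=\tfrac12\,\mathbb I[S\ne\varnothing]+\frac{|S|}{2k}.$$
Its structured abstain loss satisfies
$$2\,\ell(v,y)=3-\mathbb I[v\odot y\ge0]-\mathbb I[v=y]-\frac{\langle v,y\rangle}{k}. \tag{1}$$

## 3 Links that ignore $f$ lose a factor of $k$

Suppose the scores in $u$ are evenly spaced. A link that does not know $f$ must still decide where to start abstaining, and $f$ may care only about the two outputs on either side of that decision.

**Theorem 5.** *Let $k\ge2$. For every deterministic link $\psi:\mathbb R^k\to\mathcal V$, there are $f\in\mathcal F_k$, $u$ and $p$ with*
$$R_{L^f}(u;p)\le\frac1{k+1/2},\qquad R_\ell(\psi(u);p)\ge\max\Big\{\tfrac12,\ (k+\tfrac12)\,R_{L^f}(u;p)\Big\}.$$
*Conversely, one deterministic link satisfies $\zeta_{L^f,\psi}(\delta)\le(k+\frac12)\delta$ for all $f\in\mathcal F_k$.*

**Proof.** Let $\alpha=1/(k+\frac12)$, $u_i=1-i\alpha$ and $v=\psi(u)$. For nonempty $B\subseteq[k]$, let $f_B(S)=\mathbb I[S\cap B\ne\varnothing]$. For $z\in[-1,1]^k$ we have $L^{f_B}(z,y)=\max_{i\in B}(1-z_iy_i)$.

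If $B=\{1\}$ and $p$ is concentrated on $\mathbf 1$, the regret of $z$ is $1-z_1$. If $B=\{i,i+1\}$ and $p$ is uniform on $\{y,-y\}$, it is $\frac12|z_iy_i-z_{i+1}y_{i+1}|$. By Lemma 1, these formulas also give the target regret of $z\in\mathcal V$. There are three cases.

- If $v_1\ne1$, take $B=\{1\}$. The surrogate regret is $\alpha$ and the target regret is at least $1$.
- If $v_i\ne v_{i+1}$ for some $i$, take $B=\{i,i+1\}$ and $y=\mathbf 1$. The regrets are $\alpha/2$ and at least $\frac12$.
- Otherwise $v=\mathbf 1$. Take $B=\{k-1,k\}$ and $y_k=-y_{k-1}$. The regrets are $\frac12(u_{k-1}+u_k)=\alpha$ and $1$.

For the converse, fix any $u$. Sort the values $\min(|u_i|,1)$ as $x_1\ge\dots\ge x_k$, and put $x_0=1$, $x_{k+1}=0$ and $\alpha_i=x_i-x_{i+1}$. Let $v^{(i)}$ agree with $\operatorname{sign}^*(u)$ on the first $i$ sorted coordinates and vanish elsewhere. Lemma 1 reads
$$\sum_{i=0}^k\alpha_iR_\ell(v^{(i)};p)\le R_{L^f}(u;p).$$
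The loss of a report with exactly one zero is the average of the losses of its two completions. Hence $R_\ell(v^{(k-1)};p)\ge\frac12R_\ell(v^{(k)};p)$.

Set $\beta_i=\alpha_i$ for $i<k$, and $\beta_k=\alpha_k+\alpha_{k-1}/2$. Then $\beta_iR_\ell(v^{(i)};p)\le R_{L^f}(u;p)$ for every $i$. Since $\beta_0+\dots+\beta_{k-2}+\frac12\beta_{k-1}+\beta_k=1$, the largest $\beta_i$ is at least $1/(k+\frac12)$. Link to that $v^{(i)}$. ∎

On $[-1,1]^k$, the links of Finocchiaro et al. (2022), with their largest admissible parameter $\epsilon=1/(2k)$, choose an index with $\alpha_i\ge1/(2k)$. They are therefore within a factor of two of the best deterministic link that ignores $f$.

## 4 Constructing a link with a dimension-free bound

### 4.1 The price of abstaining

Abstaining on one more output can sharply reduce the loss, and a link cannot tell when this happens. Submodularity does control changes in the other direction, without reference to the label. Write $v\preceq v'$ if $v$ is obtained from $v'$ by setting some coordinates to zero.

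**Definition 6.** A function $a:\mathcal V\to[0,1]$ is a *price* for $\ell$ if, for all $v\preceq v'$ and all $y$,
$$a(v)\ge a(v')\qquad\text{and}\qquad \ell(v,y)-\ell(v',y)\le a(v)-a(v').$$

**Lemma 7.** *For $f\in\mathcal F_k$, the function $a(v)=f(\{v=0\})$ is a price for $\ell^f_{\rm abs}$. For the structured abstain version of Jaccard loss, $a(v)=|\{v=0\}|/|\{v\ge0\}|$ is a price, with $0/0=0$.*

### 4.2 Choosing the threshold

We pick a threshold at which the price has been growing slowly on every scale. If the resulting report is bad, then so are the reports for a long interval of smaller thresholds, and the surrogate regret is large. This way of choosing a threshold is familiar from Riesz's rising sun lemma and from region growing (Leighton and Rao, 1999).

**Definition 8.** Given a price $a$ and $u\in\mathbb R^k$, let $c(\tau)=a(v^\tau)+|\{v^\tau=0\}|/k$. For $j\in[N]$, let
$$I_j=\big(\tfrac{j-1}N,\tfrac jN\big],\qquad \gamma_j=c\big(\tfrac jN\big)-c\big(\tfrac{j-1}N\big),$$
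and let $\tau_j$ be the largest minimizer of $c(\tau)-2N\gamma_j\tau$ over $I_j$. The link $\psi_N$ outputs $v^{\tau_j}$ for a uniformly random $j\in[N]$.

The minimizers exist because $c$ is a nondecreasing, left-continuous step function. The deterministic link $\psi_1$ needs one sort and at most $k+1$ evaluations of $a$, which is comparable to evaluating the Lovász hinge once.

**Theorem 9.** *For every $f\in\mathcal F_k$, and for Jaccard loss, the Lovász hinge with link $\psi_N$ satisfies*
$$\zeta(\delta)\le\min\Big\{4\delta+\sqrt{8\delta/N},\ \ 4k\delta\Big\}.$$

**Proof.** Fix $u$ and $p$ with surrogate regret at most $\delta$. Put $\rho(\tau)=R_\ell(v^\tau;p)$, $r_j=\rho(\tau_j)$ and $D_j=\int_{I_j}\rho$. Then $\sum_jD_j\le\delta$ by Lemma 1, and $\sum_j\gamma_j\le2$. We claim that
$$r_j/N\le4D_j+2\sqrt{\gamma_jD_j/N}\qquad\text{and}\qquad r_j/N\le4kD_j. \tag{2}$$
Summing over $j$ and applying the Cauchy–Schwarz inequality then gives the theorem.

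If $\gamma_j=0$, then $v^\tau$ is constant on $I_j$ and $r_j/N=D_j$. Otherwise let $\lambda=2N\gamma_j>0$. Comparing $\tau_j$ with $j/N$ gives $\lambda(j/N-\tau_j)\le\gamma_j$, so $\tau_j\ge j/N-1/(2N)$. For $0\le t<1/(2N)$ we therefore have $\tau_j-t\in I_j$, and by minimality
$$c(\tau_j)-c(\tau_j-t)\le\lambda t. \tag{3}$$

Since $v^{\tau_j}\preceq v^{\tau_j-t}$, Definition 6 and (3) give $\rho(\tau_j-t)\ge r_j-\lambda t$. Integrating over $0\le t<\min\{1/(2N),\,r_j/\lambda\}$ yields
$$D_j\ge\min\Big\{\frac{r_j}{4N},\ \frac{r_j^2}{4N\gamma_j}\Big\},$$
which proves the first part of (2).

Any change in $v^\tau$ raises $c$ by at least $1/k$. By (3), $v^{\tau_j-t}=v^{\tau_j}$ whenever $t<\min\{1/(2N),\,1/(\lambda k)\}$. This minimum is at least $1/(4Nk)$, which proves the second part. ∎

For example, take $k=10^6$ and $\delta=10^{-3}$. The link $\psi_1$ has regret below $0.1$ for every $f$. Any deterministic link that ignores $f$ has regret at least $\frac12$ for some $f$.

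## 5 No convex surrogate does better

Throughout this section the target is $\ell=\ell^{f^\star}_{\rm abs}$. We first find a simple combinatorial problem inside $\ell$. One perturbation of that problem handles all surrogates that embed $\ell$. General surrogates require a long sequence of compatible perturbations.

### 5.1 A selection problem

Under $f^\star$, abstaining has a small cost per output and pays off if the abstentions cover every error. This is a selection problem in the sense of Rhys (1970). We need only the following instances. For $\theta\in[0,n]^n$ and $Q\subseteq[n]$, define the *gain*
$$G_\theta(Q)=\min_{b\in[n]\setminus Q}\theta_b-|Q|,$$
where the empty minimum is $n$. For $v\in\mathcal V$, let $Q_v=\{v\le0\}\cap[n]$. Let $v[Q]$ be the report that is $0$ on $Q\cup\{k\}$ and $1$ elsewhere.

**Lemma 10.** *Let $n\ge1$ and $k\ge2n+1$. There are constants $c_0$ and $\kappa\in[\frac1{4k},\frac1{2k}]$, and a distribution $p_\theta$ for each $\theta\in[0,n]^n$, such that for all $v\in\mathcal V$ and $Q\subseteq[n]$,*
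$$\ell(v;p_\theta)\ge c_0-\kappa\,G_\theta(Q_v),\qquad \ell(v[Q];p_\theta)=c_0-\kappa\,G_\theta(Q).$$

In particular, $\underline\ell(p_\theta)=c_0-\kappa\max_QG_\theta(Q)$.

### 5.2 Surrogates that embed the target

A surrogate that embeds $\ell$, in the sense of Finocchiaro et al. (2019), has the same Bayes risk as $\ell$. For such surrogates and $N=1$, Theorem 9 is tight up to a constant factor in both $k$ and $\delta$.

**Theorem 11.** *Let $k\ge5$ and $\delta\in(0,1]$. If $L$ is a convex surrogate with $\underline L=\underline\ell$ and $\psi$ is deterministic, then*
$$\zeta_{L,\psi}(\delta)\ge\tfrac1{32}\min\{k\delta,\sqrt\delta\}.$$

**Proof.** Let $q=\lfloor(k-1)/4\rfloor$, $n=2q$ and $h=\frac18\min\{k^2\delta,k\sqrt\delta\}$. Then $h\le k/8\le q$ and $q+1\ge k/4$. Let $\sigma$ be uniform over the reports $v[Q]$, where $Q$ ranges over the prefixes $[x]$ with $0\le x\le q$.

Apply Theorem 4 to $L(u,y)-\ell(\sigma,y)$ with $K=\Delta_{\mathcal Y}$. The value is at most $0$, because $\underline L=\underline\ell$. Hence some $u$ satisfies
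$$R_L(u;p)\le R_\ell(\sigma;p)+\delta/2\qquad\text{for all }p.$$

Let $v=\psi(u)$. Let $b$ be the least element of $[n]\setminus Q_v$, or any element if $Q_v=[n]$. Set
$$\theta_i=\min\{n,\ i-1+q-h\,\mathbb I[i=b]\}.$$
A set whose least missing element is $i$ has gain at most $\theta_i-(i-1)$, and $G_\theta([n])=0$. Thus every set has gain at most $q$, and $G_\theta(Q_v)\le q-h$.

A prefix $[x]$ with $x\le q$ has gain at least $q-h$. It has gain exactly $q$ unless $b-1-h<x\le b-1$, which excludes at most $\lceil h\rceil\le q$ of the $q+1$ prefixes. So the optimal gain is $q$, and Lemma 10 gives
$$R_\ell(v;p_\theta)\ge\kappa h\ge\frac h{4k},\qquad R_\ell(\sigma;p_\theta)\le\frac{\kappa h\lceil h\rceil}{q+1}\le\frac{2h(h+1)}{k^2}\le\frac\delta2 .$$
Therefore $R_L(u;p_\theta)\le\delta$, and $h/(4k)$ is the claimed bound. ∎

### 5.3 From adversaries to lower bounds

A general surrogate can evade the preceding argument by being very sensitive to the perturbations used there. It has only one unit of Bayes risk to spend, however, and the following game forces it to spend repeatedly. The game resembles learning from equivalence queries (Angluin, 1990).

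**Definition 12.** In each round $t=1,\dots,T$, a player names a distribution $\mu_t$ on $\mathcal V$ with at most $N$ support points. An adversary replies with any distribution $\sigma_t$ on $\mathcal V$, as a function of $\mu_1,\dots,\mu_t$. It is an *$(N,T,\varepsilon)$-adversary* if, for every sequence of moves, there is a single $p\in\Delta_{\mathcal Y}$ with
$$\ell(\mu_t;p)\ge\ell(\sigma_t;p)+\varepsilon\qquad\text{for all }t\in[T].$$

The next proof combines the duality between maximum entropy and robust Bayes actions (Grünwald and Dawid, 2004) with repeated slicing of a convex set, as in the dentability index of Banach space theory (see Lancien, 2006).

**Lemma 13.** *Suppose an $(N,T,\varepsilon)$-adversary exists. Then every convex surrogate $L$ of unit scale and every $N$-link $\psi$ satisfy $\zeta_{L,\psi}(\delta)\ge\varepsilon$ for all $\delta>1/T$.*

**Proof.** Let $\eta=\delta-1/T$ and $K_0=\Delta_{\mathcal Y}$. We construct nested nonempty polytopes $K_t$, and write $H_t=\max_{p\in K_t}\underline L(p)$.

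Given $K_{t-1}$, Theorem 4 provides $u_t$ with $L(u_t;p)\le H_{t-1}+\eta$ for all $p\in K_{t-1}$. Play $\mu_t=\psi(u_t)$, receive $\sigma_t$, and put
$$K_t=\{p\in K_{t-1}:\ \ell(\mu_t;p)\ge\ell(\sigma_t;p)+\varepsilon\}.$$
Completing the play arbitrarily shows that $K_t$ is nonempty.

Since $1\ge H_0\ge\dots\ge H_T\ge0$, some $t$ has $H_{t-1}-H_t\le1/T$. Let $p\in K_t$ attain $H_t$. Then $R_L(u_t;p)\le1/T+\eta=\delta$, while $R_\ell(\mu_t;p)\ge\ell(\mu_t;p)-\ell(\sigma_t;p)\ge\varepsilon$. ∎

### 5.4 The pinning adversary

For a square-root bound, an adversary with margin about $1/m$ must survive $m^2$ reports. As in Theorem 11, lowering one coordinate of $\theta$ by $w$ can cost a given set $w$ units of gain, while harming only $w$ members of a chain of sets. A chain of length about $mw$ therefore withstands $m$ reports.

We then move to a better chain and repeat this $m$ times. The new chain includes the coordinates lowered so far, where they are needed, and drops other elements. The difficulty is that a single final $\theta$ must justify all $m$ phases.

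**Proposition 14.** *Let $w\ge m\ge1$ be integers and $n=8mw$. In each phase $j=1,\dots,m$, we announce $n/2$ subsets of $[n]$, and an opponent then names at most $m$ subsets of $[n]$. We have a strategy such that, after any play, some $\theta\in[0,n]^n$ satisfies the following for every $j$.*

*(a) Each set named in phase $j$ has gain at most $2jw-w$.*

*(b) The sets announced in phase $j$ have average gain at least $2jw-w/2$.*

**Proof.** During the play we *pin* elements $b\in[n]$, by permanently assigning them integer values $\theta_b\in\{0,\dots,n\}$. At most $m$ elements are pinned per phase. Elements that are never pinned receive $\theta_b=n$.

Let $P_j$ be the set pinned before phase $j$, so that $|P_j|\le(j-1)m$. The other elements are *free* in phase $j$. For a free element $b$, let $\operatorname{rk}_j(b)$ be the number of smaller free elements. For integers $s,e\ge0$, define
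$$P_j(s)=\{b\in P_j:\theta_b<s\},\qquad E_j(s)=s-|P_j(s)|,\qquad s_j(e)=\min\{s:E_j(s)\ge e\}.$$
The function $E_j$ starts at $0$, rises by at most one per step, and tends to infinity. Hence
$$E_j(s_j(e))=e,\qquad E_j(s)\le e\ \text{ for all }s\le s_j(e). \tag{4}$$
The number $s_j(e)$ is nondecreasing in both $e$ and $j$. The difference $d_j(e)=s_j(e)-e=|P_j(s_j(e))|$ is nondecreasing in $e$ and lies in $[0,m^2]$.

*The strategy.* Put $g_j=2jw$. In phase $j$, for $x=0,\dots,n/2-1$, announce
$$C_{j,x}=\{\text{the $x$ smallest free elements}\}\ \cup\ P_j\big(s_j(x+g_j)\big).$$
There are enough free elements, since $n-m^2\ge n/2$. By (4) and the bound on $d_j$,
$$|C_{j,x}|=s_j(x+g_j)-g_j,\qquad s_j(x+g_j)\le n/2+2mw+m^2\le n. \tag{5}$$
For each named set $Q$ that misses a free element, take the least such element $b$. At the end of the phase, pin it at
$$\theta_b=\min\big\{n,\ s_j(\operatorname{rk}_j(b)+g_j-w)\big\}. \tag{6}$$
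This value depends only on $b$ and $j$, so two named sets that select the same $b$ do not conflict. Let $\theta$ be the final vector.

*Proof of (a).* If $Q$ contains every free element, then $G_\theta(Q)\le n-|Q|\le(j-1)m\le g_j-w$. Otherwise let $b$ be the element selected for $Q$. Let $x=\operatorname{rk}_j(b)$ and $s=\min_{i\notin Q}\theta_i$. Then $s\le\theta_b\le s_j(x+g_j-w)$. The set $Q$ contains all of $P_j(s)$ and at least $x$ free elements. By (4),
$$G_\theta(Q)\le s-|P_j(s)|-x=E_j(s)-x\le g_j-w.$$

*Proof of (b).* Call $x$ *damaged* if some element pinned in phase $j$ has $x\le\operatorname{rk}_j(b)<x+w$. At most $mw$ indices are damaged. Fix $x$ and $b\notin C_{j,x}$. We bound $\theta_b$ from below in four cases. By (5), the truncation at $n$ in (6) does not affect these bounds.

1. If $b\in P_j$, then $\theta_b\ge s_j(x+g_j)$ by the definition of $C_{j,x}$.
2. If $b$ is never pinned, then $\theta_b=n\ge s_j(x+g_j)$.
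3. If $b$ is pinned in a phase $j'>j$, then $\operatorname{rk}_{j'}(b)\ge\operatorname{rk}_j(b)-(j'-j)m\ge x-(j'-j)m$. As $w\ge m$,
$$\operatorname{rk}_{j'}(b)+g_{j'}-w\ \ge\ x+g_j+(j'-j)(2w-m)-w\ \ge\ x+g_j.$$
Since $s_{j'}\ge s_j$, we again have $\theta_b\ge s_j(x+g_j)$.
4. If $b$ is pinned in phase $j$, then $\operatorname{rk}_j(b)\ge x$, so $\theta_b\ge s_j(x+g_j-w)$. If $x$ is undamaged, then $\operatorname{rk}_j(b)\ge x+w$, so $\theta_b\ge s_j(x+g_j)$.

Together with (5), these cases give $G_\theta(C_{j,x})\ge g_j$ for undamaged $x$. For damaged $x$, the gain falls short of $g_j$ by at most
$$s_j(x+g_j)-s_j(x+g_j-w)=w+\big[d_j(x+g_j)-d_j(x+g_j-w)\big].$$
The bracketed terms are nonnegative, and their sum over all $x$ telescopes to at most $wm^2$. The total shortfall is therefore at most $mw^2+wm^2\le2mw^2$. Dividing by $n/2=4mw$ gives $w/2$. ∎

### 5.5 The optimal rate

The last ingredient is that no amount of randomness gives a better than linear rate.

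**Lemma 15.** *Every convex surrogate $L$ of unit scale, with any randomized link $\psi$, satisfies $\zeta_{L,\psi}(\delta)\ge\delta/3$ for $\delta\in(0,1]$.*

**Theorem 16.** *Let $N\ge1$, $\delta\in(0,1]$ and $k\ge68N/\delta$. For the target $\ell^{f^\star}_{\rm abs}$, every convex surrogate $L$ of unit scale and every $N$-link $\psi$ satisfy*
$$\zeta_{L,\psi}(\delta)\ \ge\ \frac1{550}\Big(\delta+\sqrt{\delta/N}\Big).$$

**Proof.** If $\delta>1/N$, then $\sqrt{\delta/N}<\delta$ and Lemma 15 suffices. Otherwise put
$$r=\big\lfloor(N\delta)^{-1/2}\big\rfloor+1,\qquad m=Nr,\qquad w=\Big\lfloor\frac k{17m}\Big\rfloor,\qquad n=8mw.$$
Then $m\le2\sqrt{N/\delta}$, so $k\ge17m^2$. It follows that $w\ge m$, $w\ge k/(34m)$ and $2n+1\le17mw\le k$.

Divide $T=mr=Nr^2$ rounds into $m$ phases of $r$ rounds each, and run the strategy of Proposition 14. The sets named in a phase are the sets $Q_v$, for $v$ in the support of one of that phase's moves. There are at most $Nr=m$ of them. In every round of phase $j$, reply with the uniform distribution over the reports $v[C_{j,x}]$.

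Let $\theta$ be the final vector. By Lemma 10 and Proposition 14, every round satisfies
$$\ell(\mu_t;p_\theta)-\ell(\sigma_t;p_\theta)\ \ge\ \frac{\kappa w}2\ \ge\ \frac w{8k}\ \ge\ \frac1{272\,m}\ \ge\ \frac{\sqrt{\delta/N}}{544}.$$
Since $1/T<\delta$, Lemma 13 gives $544\,\zeta_{L,\psi}(\delta)\ge\sqrt{\delta/N}$. Adding the bound $3\,\zeta_{L,\psi}(\delta)\ge\delta$ from Lemma 15 completes the proof. ∎

Theorems 9 and 16 match up to an absolute constant. With the link $\psi_N$, the Lovász hinge thus has the best dimension-free regret transfer of any convex surrogate, for every amount of randomization.

Taking $\delta=68N/k$ shows that a linear bound $\zeta(\delta)\le C\delta$ requires $C=\Omega(\sqrt k/N)$. A linear bound independent of $k$ therefore needs at least $\frac12\log_2k-O(1)$ random bits, although each of the two functions averaged in $f^\star$ has a deterministic link with $C=2$.

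One range remains open for deterministic links: $\delta$ well below $1/k$, with surrogates whose Bayes risk differs from that of the target. In particular, we know only that the best worst-case linear constant over all convex surrogates of unit scale lies between $\Omega(\sqrt k)$ and $k+\frac12$.

## References

- D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5, 1990.
- H. Bao and A. Takatsu. Proper losses regret at least 1/2-order. arXiv:2407.10417, 2024.
- M. Berman, A. Rannen Triki and M. Blaschko. The Lovász-softmax loss. *CVPR*, 2018.
- Y. Cao, H. Bao, L. Feng and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025.
- J. Finocchiaro, R. Frongillo and E. Nueve. The structured abstain problem and the Lovász hinge. *COLT*, 2022. arXiv:2203.08645.
- J. Finocchiaro, R. Frongillo and E. Nueve. Structured prediction with abstention via the Lovász hinge. arXiv:2505.06446, 2025.
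- J. Finocchiaro, R. Frongillo and B. Waggoner. An embedding framework for consistent polyhedral surrogates. *NeurIPS*, 2019.
- R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.
- P. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32, 2004.
- G. Lancien. A survey on the Szlenk index and some of its applications. *RACSAM*, 100, 2006.
- T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46, 1999.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- A. Nowak-Vila, F. Bach and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.
- A. Osokin, F. Bach and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.
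- H. Ramaswamy, A. Tewari and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics*, 12, 2018.
- J. Rhys. A selection problem of shared fixed costs and network flows. *Management Science*, 17, 1970.
- S. Sakaue, H. Bao, T. Tsuchiya and T. Oki. Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. *COLT*, 2024.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.
- J. Yu and M. Blaschko. The Lovász hinge: a novel convex surrogate for submodular losses. *IEEE TPAMI*, 2018.

## A Notation table

| Notation | Explanation |
|---|---|
| $\underline L$, $R_L$ | Bayes risk and regret |
| $\zeta_{L,\psi}(\delta)$ | Largest target regret at surrogate regret at most $\delta$ |
| $N$ | Support size allowed to the link |
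| $v^\tau$ | Report that abstains on scores of magnitude below $\tau$ |
| $v\preceq v'$ | $v$ is $v'$ with further abstentions |
| $f^\star$ | Average of the 0-1 and Hamming functions |
| $G_\theta$, $p_\theta$ | Gain in the selection problem, and its label distribution |
| $Q_v$, $v[Q]$ | Translations between reports and subsets of $[n]$ |

## B Omitted proofs

### B.1 Omitted proofs from §2

**Proof of Lemma 1.** Let $x=(\mathbf 1-u\odot y)_+$. For $\tau\in(0,1)$,
$$\{v^\tau\odot y\le0\}=\{x>1-\tau\},\qquad \{v^\tau\odot y<0\}=\{x\ge1+\tau\}.$$
Therefore
$$\int_0^1\ell(v^\tau,y)\,d\tau=\int_0^2f(\{x>t\})\,dt\le L^f(u,y),$$
with equality when $u\in[-1,1]^k$. If $u\in\mathcal V$, then $v^\tau=u$ for all $\tau$, so the losses agree on $\mathcal V$. This gives $\underline{L^f}\le\underline\ell$, and the displayed inequality gives the reverse. Taking expectations and subtracting the common Bayes risk proves the regret bound. The display treats each $y$ separately, so the proof also applies to label-dependent $f_y$. ∎

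### B.2 Omitted proofs from §4

**Proof of Lemma 7.** Let $v\preceq v'$. Since $\{v\odot y<0\}\subseteq\{v'\odot y<0\}$, the first term of the loss is no larger for $v$ than for $v'$. It remains to bound the change in the second term.

For $f\in\mathcal F_k$, let $A=\{v=0\}\supseteq A'=\{v'=0\}$ and $M=\{v'\odot y<0\}$. Clearly $f(A)\ge f(A')$. The second term changes by $f(M\cup A)-f(M\cup A')$. Submodularity for the sets $A$ and $M\cup A'$, followed by monotonicity, gives
$$f(M\cup A)-f(M\cup A')\le f(A)-f\big(A\cap(M\cup A')\big)\le f(A)-f(A').$$

For Jaccard loss, let $S=\{y=1\}$, $X=\{v=1\}$ and $W=\{v\ge0\}$. Define $X'$ and $W'$ likewise for $v'$, so that $X\subseteq X'\subseteq W'\subseteq W$.

If $W'=\varnothing$, then either $v=v'$, or $a(v')=0$ and $a(v)=1$. The claim then holds because $0\le J_y\le1$.

Otherwise $a(v)=1-|X|/|W|\ge a(v')$. The second term of the loss of $v$ equals $1-|S\cap X|/|S\cup W|$, and its change is
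$$\frac{|S\cap X'|-|S\cap X|}{|S\cup W'|}+|S\cap X|\,\frac{|S\cup W|-|S\cup W'|}{|S\cup W|\,|S\cup W'|}\ \le\ \frac{|X'|-|X|}{|W'|}+|X|\,\frac{|W|-|W'|}{|W|\,|W'|}.$$
The right side equals $|X'|/|W'|-|X|/|W|=a(v)-a(v')$. ∎

### B.3 Omitted proofs from §5

**Proof of Lemma 10.** Draw $s$ uniformly from the interval $[0,n]$, and let $M=\{b\in[n]:\theta_b<s\}$. For every $Q\subseteq[n]$,
$$n\Pr[M\subseteq Q]-|Q|=G_\theta(Q).$$
Let $Z\in\{-1,1\}^{k-1}$ equal $-1$ exactly on $M$, and put $\nu=1/(k+2n)$. Let $Y'$ equal $Z$, $-Z$ or $\mathbf 1$, with probabilities $n\nu$, $n\nu$ and $k\nu$, the choice being independent of $s$. Let $Y_k$ be an independent uniform sign. Define $p_\theta$ as the law of $Y=(Y',Y_k)$.

Fix $v=(v',v_k)$, and let $W=\{i<k:v_i\le0\}$, so that $Q_v=W\cap[n]$. We bound the terms of (1) in three steps. First,
$$\Pr[v\odot Y\ge0]+\Pr[v=Y]\le\Pr[v'\odot Y'\ge0]. \tag{7}$$
This is an equality if $v_k=0$. Otherwise each term on the left is at most half of the right side.

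Second, $v'\odot Z\ge0$ requires $M\subseteq Q_v$. Also, $v'\odot(-Z)\ge0$ requires $\{n+1,\dots,k-1\}\subseteq W$, and hence $|W\setminus[n]|\ge n$. Thus
$$\Pr[v'\odot Y'\ge0]\le n\nu\Pr[M\subseteq Q_v]+\nu\,|W\setminus[n]|+k\nu. \tag{8}$$

Third, $\mathbb EY_i=k\nu$ for $i<k$ and $\mathbb EY_k=0$, so
$$\tfrac1k\,\mathbb E\langle v,Y\rangle\le\nu\,(k-1-|W|). \tag{9}$$

Substituting (7)–(9) into (1) gives
$$2\,\ell(v;p_\theta)\ge3-(2k-1)\nu-\nu\,G_\theta(Q_v).$$
For $v=v[Q]$, each of (7)–(9) is an equality. The lemma follows with $c_0=\frac12\big(3-(2k-1)\nu\big)$ and $\kappa=\nu/2$. ∎

**Proof of Lemma 15.** At most two of the conditions $v\ge0$, $v=\mathbf 1$, $v\le0$ and $v=-\mathbf 1$ can hold together. By (1), $\ell(v,\mathbf 1)+\ell(v,-\mathbf 1)\ge2$ for every $v$.

Let $p_0$ be uniform on $\{\mathbf 1,-\mathbf 1\}$. For $\eta>0$, choose $u$ with $R_L(u;p_0)\le\eta$. Then $\ell(\psi(u);p_0)\ge1$, so $\ell(\psi(u),y)\ge1$ for some $y\in\{\mathbf 1,-\mathbf 1\}$. Nonnegativity and unit scale give $L(u,y)\le2(1+\eta)$.

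Let $t=\delta/3$. Let $p$ be the mixture that gives weight $1-t$ to $p_0$ and weight $t$ to the point mass on $y$. Then $\ell(\psi(u);p)\ge1$ and $\ell(y;p)=1-t$, so the target regret is at least $t$. Regret is convex in the distribution, so $R_L(u;p)\le\eta+2t(1+\eta)$. This is at most $\delta$ for small $\eta$. ∎
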